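\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LOSS}{\mathit{LOSS}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\REG}{\mathit{REG}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Regret Proof for Online Decision Making\\ with Generative Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

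\begin{document}
\maketitle

\begin{abstract}
In the create-to-reuse problem, an agent serves each context either with a stored action, whose mismatch loss it must learn, or with a new action that it pays for once and keeps. Xu, Jain, Wilder and Singh proposed a doubly-optimistic algorithm for this problem and stated the regret bound $O(T^{\frac d{d+2}}d^{\frac d{d+2}}+d\sqrt{T\log T})$. We prove this bound from one elementary lemma on ridge regression and a packing count. The proof uses no offline optimum, no random ordering and no concentration inequality. It bounds the entire expected loss by $O(T^{\frac d{d+2}}+d\sqrt{T\log T})$, even for adversarial contexts and noise of bounded variance. The algorithm is unchanged, but its ridge parameter must be large enough relative to its confidence width. We show that this condition is necessary up to a constant, and that the parameter values in the original appendix lead to linear regret.
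\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent with access to a generative model can enlarge its action set while it learns. A new action has a price, and whether it is worth that price depends on how well the old actions would have done, which the agent does not yet know. \citet{xu2025} formalized this as the \emph{create-to-reuse} problem. One of their applications is the following.

\begin{example}[A library of reviewed answers]
A medical help service stores answers that clinicians have approved. Sending a stored answer is free, but it may fit the question poorly. Commissioning a new answer costs a review. The service learns how well a stored answer fits only when it sends one.
\end{example}

The main theorem of \citet[Theorem~5.4]{xu2025} bounds the regret of their algorithm over $T$ rounds in dimension $d$ by
\begin{equation}
\label{eq:original}
O\bigl(T^{\frac d{d+2}}d^{\frac d{d+2}}+d\sqrt{T\log T}\bigr).
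\end{equation}
Their argument, the only earlier one we know, has nine lemmas. It builds confidence intervals, clusters the contexts around an offline optimum, and splits each cluster into good and bad halves. It then charges bad points to good ones through a random permutation, and finally bounds the optimum using a grid. We show that one can count the algorithm's creations directly instead.

\paragraph{Problem Formulation (preview).} In round $t$ the agent sees a context $x_t$ and either
\begin{enumerate}[label=(\alph*)]
\item \emph{reuses} the action stored under a key $f$, and observes a noisy loss whose mean is an unknown quadratic form in $x_t-f$, or
\item \emph{creates} an action at price $c$, and stores it under the key $x_t$.
\end{enumerate}

\paragraph{Summary of Contributions.}
\begin{enumerate}
\item \textbf{Short Proof}: We prove \eqref{eq:original} with one lemma and three short steps (Theorem~\ref{thm:upper}). The complete argument is in Appendix~\ref{app:upper}.
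\item \textbf{Stronger Guarantee}: The same argument bounds the total loss and removes the factor $d^{\frac d{d+2}}$. It needs neither i.i.d.\ contexts nor subGaussian noise.
\item \textbf{Corrected Tuning}: The original theorem does not specify the algorithm's two parameters. We give values for which it holds, and show that it fails for the values chosen in its proof (Proposition~\ref{prop:stall}).
\item \textbf{Tightness}: For arbitrary context sequences, a direct construction shows that the exponent $\frac d{d+2}$ cannot be improved (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Technical Novelty.}
Bandit proofs use confidence intervals to rule out that a good action looks bad. Here the form of the loss already rules this out. A key within distance $\varepsilon$ of the context has a feature vector of norm at most $\varepsilon^2$. Its predicted loss is therefore $O(\varepsilon^2)$ under \emph{any} bounded estimate, however inaccurate. So creation is unlikely when such a key exists, while the keys created when none exists form an $\varepsilon$-packing. Accuracy matters only for the actions actually reused, and these are exactly the data on which the regression is trained.

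\paragraph{Paper Organization.}
Section~\ref{sec:related} credits the ideas we use. Sections~\ref{sec:setup} and~\ref{sec:algorithm} recall the model and the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:discussion} discusses their scope, and Appendix~\ref{app:proofs} contains all proofs.

\section{Related Works}
\label{sec:related}

\textbf{Generative Action Sets.} The model, the algorithm and the rate \eqref{eq:original} are due to \citet{xu2025}. So is the length scale $T^{-1/(d+2)}$, which they use to bound the offline optimum. Our references to their statements and proofs are to the arXiv version. In a different model of response reuse, \citet{atalar2026} build an $\varepsilon$-net from the arriving queries as part of their algorithm. Our packing appears only in the analysis.

\medskip\noindent
\textbf{Online Facility Location.} Opening a facility with probability proportional to the service cost is the rule of \citet{meyerson2001}, whose random-order analysis is the origin of the good/bad decomposition. We keep two simpler ideas from this literature. The first is that expected service cost is at most expected opening cost, which \citet{cohen2026} make explicit for adaptive inputs. The second is to pay for the first opening in a region and bound later opening probabilities by the size of the region; see also \citet{liberty2016} for squared distances. In these works the distances are known.

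\medskip\noindent
\textbf{Online Regression and Contextual Bandits.} Lemma~\ref{lem:ridge} is a form of the classical potential argument for recursive least squares \citep{lai1982,azoury2001,zhdanov2009}. Its first part is the elliptical potential bound of linear bandits \citep{abbasi2011}. We claim no novelty for the lemma, and we prove it in full. Controlling regret through cumulative squared prediction error, in place of confidence intervals, is familiar from \citet{foster2020}.

\section{Problem Setup}
\label{sec:setup}

We identify each stored action with its key, so the library $S_t$ is a finite subset of $\R^d$. The creation cost is $c>0$, and $\one$ is the all-ones vector. Vector norms are Euclidean and logarithms are natural. Throughout, $d\ge2$ and $T\ge3$.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
Start from $S_1=\{\one\}$. In each round $t=1,\dots,T$, the agent sees $x_t\in\R^d$ and takes one of two decisions.
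\begin{enumerate}[itemsep=0pt]
\item Create ($Z_t=1$): pay $c$ and set $S_{t+1}=S_t\cup\{x_t\}$.
\item Reuse ($Z_t=0$): choose $f_t\in S_t$, incur and observe $l_t=d(x_t,f_t)+N_t$, where $N_t$ is noise, and set $S_{t+1}=S_t$.
\end{enumerate}}}

\begin{assumption}[Quadratic parametric loss]
\label{ass:loss}
For an unknown positive semidefinite matrix $W$,
\[
d(x,f)=(x-f)^\top W(x-f)=\phi(x,f)^\top w,
\]
where $w:=\mathrm{Vec}(W)$ and $\phi(x,f):=\mathrm{Vec}[(x-f)(x-f)^\top]$ lie in $\R^{d^2}$.
\end{assumption}

Note that $\|w\|=\|W\|_F$ and $\|\phi(x,f)\|=\|x-f\|^2$.

\section{Algorithm}
\label{sec:algorithm}

Algorithm~\ref{alg} selects a key by its lower index $\check d_t$, and then creates with probability proportional to that key's upper index $\hat d_t$. We write out the convention that a negative upper index means probability zero. Ties are broken by any fixed rule.

\begin{algorithm}[ht]
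\caption{The doubly-optimistic algorithm of \citet{xu2025}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\lambda>0$, $\alpha\ge0$. Set $\Sigma_0=\lambda I_{d^2}$, $b_0=0$, $S_1=\{\one\}$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and put $w_{t-1}=\Sigma_{t-1}^{-1}b_{t-1}$. For $f\in S_t$, let
\begin{align*}
\bar d_t(f)&=\phi(x_t,f)^\top w_{t-1}, &
\Delta_t(f)&=\alpha\sqrt{\phi(x_t,f)^\top\Sigma_{t-1}^{-1}\phi(x_t,f)},\\
\check d_t(f)&=\bar d_t(f)-\Delta_t(f), &
\hat d_t(f)&=\bar d_t(f)+\Delta_t(f).
\end{align*}
\STATE Choose $f_t\in\argmin_{f\in S_t}\check d_t(f)$, and let $p_t$ be $\hat d_t(f_t)/c$ clipped to $[0,1]$.
\STATE Draw $Z_t\sim\mathrm{Ber}(p_t)$ with fresh randomness.
\IF{$Z_t=1$}
\STATE Create. Keep $\Sigma_t=\Sigma_{t-1}$ and $b_t=b_{t-1}$.
\ELSE
\STATE Reuse $f_t$. Set $\Sigma_t=\Sigma_{t-1}+\phi(x_t,f_t)\phi(x_t,f_t)^\top$ and $b_t=b_{t-1}+l_t\phi(x_t,f_t)$.
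\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:analysis}

We fix the performance measure and the assumptions, and then state the upper bound. Two complementary results, on the tuning and on the rate, follow it.

\subsection{Definitions and Assumptions}

\begin{definition}[Loss and regret]
The \emph{value} of a library sequence is
\[
c|S_{T+1}|+\sum_{t=1}^T\min_{f\in S_{t+1}}d(x_t,f).
\]
Let $\ALG$ be the value of the algorithm's sequence. Let $\OPT_h$ be the least value of any sequence that the protocol allows on the same contexts. As in \citet{xu2025}, the regret is $\REG:=\E[\ALG-\OPT_h]$. We also define the loss of the decisions actually taken,
\[
\LOSS:=\sum_{t=1}^T\bigl(cZ_t+(1-Z_t)\,d(x_t,f_t)\bigr).
\]
\end{definition}

Since $\ALG\le c+\LOSS$ and $\OPT_h\ge c$, we have $\REG\le\E[\LOSS]$. Below, $\mathcal F_t$ denotes the history up to and including the arrival of $x_t$.

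\begin{assumption}[Bounded contexts]
\label{ass:context}
Each context satisfies $\|x_t\|\le1$. It may depend arbitrarily on the earlier rounds.
\end{assumption}

\begin{assumption}[Bounded noise variance]
\label{ass:noise}
$\E[N_t\mid\mathcal F_t,Z_t]=0$ and $\E[N_t^2\mid\mathcal F_t,Z_t]\le\sigma^2$.
\end{assumption}

Both assumptions hold in the original setting of i.i.d.\ contexts in the unit ball and i.i.d.\ $\sigma$-subGaussian noise.

\subsection{Regret Bounds}

\begin{theorem}[Regret upper bound]
\label{thm:upper}
Let Assumptions~\ref{ass:loss}, \ref{ass:context} and~\ref{ass:noise} hold, and put $M:=\sqrt{\|W\|_F^2+\sigma^2}$. Run Algorithm~\ref{alg} with any $\alpha\ge0$ and any $\lambda$ such that
\begin{equation}
\label{eq:tuning}
\sqrt\lambda\ \ge\ \max\Bigl\{3d\sqrt{\log T},\ \frac{12d\alpha}{c}\Bigr\}.
\end{equation}
Then
\begin{equation}
\label{eq:main}
\REG\le\E[\LOSS]\le(2c+128M)\,T^{\frac d{d+2}}+M\sqrt{2\lambda T}+12\alpha d\sqrt{T\log T}.
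\end{equation}
In particular, for any constant $\alpha$ and with equality in \eqref{eq:tuning}, the regret is $O(T^{\frac d{d+2}}+d\sqrt{T\log T})$, with a constant depending only on $c$, $M$ and $\alpha$. This implies \eqref{eq:original}.
\end{theorem}

\begin{proof}[Proof Sketch]
Lemma~\ref{lem:ridge} shows that the ridge estimate is bounded in expectation and predicts well on reuse rounds. Take $\varepsilon=4T^{-1/(d+2)}$.
\begin{enumerate}
\item Up to prediction errors, the expected loss is at most $2c$ times the expected number of creations.
\item At most $(4/\varepsilon)^d$ creations occur with no key within distance $\varepsilon$.
\item With a key within distance $\varepsilon$, we have $cp_t\le\varepsilon^2\|w_{t-1}\|+2\Delta_t(f_t)$. The lemma sums the widths of the reuse rounds. The widths of the creation rounds are absorbed into the left side.
\end{enumerate}
Appendix~\ref{app:upper} gives the full proof.
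\end{proof}

The tuning needs no knowledge of $W$ or $\sigma$ and places no restriction on $c$. For example, $\alpha=c/4$ and $\lambda=9d^2\log T$ give
\[
\E[\LOSS]\le(2c+128M)\,T^{\frac d{d+2}}+(3c+5M)\,d\sqrt{T\log T}.
\]
The original $O(\cdot)$ hides the same quantities. In particular, its second term is $5\alpha d\sqrt{T\log T}$ before constants are dropped, with $\alpha$ proportional to $\|W\|_F$ \citep[proof of Lemma~B.8]{xu2025}. So \eqref{eq:main} has the same linear dependence on $\alpha$, also when $\alpha$ grows with $T$.

The lower bound on $\sqrt\lambda$ in terms of $d\alpha/c$ is necessary, up to its numerical constant.

\begin{proposition}[Insufficient regularization]
\label{prop:stall}
If $\sqrt\lambda\le\frac{d\alpha}{12c}$, then Algorithm~\ref{alg} creates in every round, for every context sequence in the unit ball. For fixed $d,c,W$ and i.i.d.\ contexts from a distribution without atoms, its regret is then $cT-o(T)$.
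\end{proposition}

The proof is in Appendix~\ref{app:stall}. \citet[Appendix~B.2]{xu2025} take $\lambda=1$ and $\alpha$ of order $\|W\|_F\sqrt{\log(T/\delta)}$, where $\delta$ is a failure probability. For fixed $c$ and $W\ne0$, Proposition~\ref{prop:stall} applies to these values once $T$ is large. Any proof of \eqref{eq:original} must therefore use other values. The step that breaks is their Lemma~B.8, which sums the widths over all rounds although $\Sigma_t$ grows only on reuse rounds.

Finally, the power of $T$ in Theorem~\ref{thm:upper} is optimal under our assumptions.

\begin{theorem}[Regret lower bound]
\label{thm:lower}
Fix $d$ and $c$, and let $W=I_d$ and $N_t=0$. For every online algorithm and all large $T$, some deterministic context sequence in the unit ball gives $\REG=\Omega(T^{\frac d{d+2}})$, with a constant depending only on $d$ and $c$.
\end{theorem}

This is the rate stated in \citet[Theorem~5.5]{xu2025}. Our proof, in Appendix~\ref{app:lower}, places many independent copies of the classical rent-or-buy dilemma \citep{karlin1994} on a lattice.

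\section{Discussions}
\label{sec:discussion}

\paragraph{The Role of Optimism.} The proof never asks that $[\check d_t,\hat d_t]$ contain the true loss, and it allows $\alpha=0$. Greedy selection together with Meyerson's rule, both applied to the ridge estimate, thus attains the same rate.

\paragraph{Low-Dimensional Contexts.} Suppose that the contexts lie in a subset of the unit ball that contains at most $P(\varepsilon)$ points with pairwise distances above $\varepsilon$. The same proof replaces the first term of \eqref{eq:main} by $\inf_{\varepsilon>0}\{2cP(\varepsilon)+8M\varepsilon^2T\}$. The algorithm need not know the subset.

\paragraph{Statements Specific to I.I.D.\ Contexts.} On the way to \eqref{eq:original}, \citet{xu2025} compare the algorithm with the offline optimum of each i.i.d.\ instance. We bypass that comparison and do not reprove it. Also, the sequences in Theorem~\ref{thm:lower} are not i.i.d., and we make no claim that the lower bound holds for i.i.d.\ contexts.

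\section{Conclusion}

The regret bound for the doubly-optimistic algorithm follows from counting its creations. Those far from the library form a packing, and those near it are unlikely under any bounded estimate. With enough regularization, this gives expected total loss $O(T^{\frac d{d+2}}+d\sqrt{T\log T})$ for arbitrary contexts in the unit ball.

\appendix

\section{Proof Details}
\label{app:proofs}

\subsection{Proof of Upper Bound (Theorem~\ref{thm:upper})}
\label{app:upper}

Write $w_t=\Sigma_t^{-1}b_t$ for $0\le t\le T$, and define
\[
u_t:=(1-Z_t)\,\phi(x_t,f_t),\qquad
q_t:=u_t^\top\Sigma_{t-1}^{-1}u_t,\qquad
e_t:=u_t^\top(w-w_{t-1}).
\]
All three vanish on creation rounds. In every round, $\Sigma_t=\Sigma_{t-1}+u_tu_t^\top$ and $b_t=b_{t-1}+(u_t^\top w+N_t)u_t$. Each key is $\one$ or lies in the unit ball, so $\|\phi(x_t,f_t)\|\le(1+\sqrt d)^2\le3d$. Together with $\Sigma_{t-1}\succeq\lambda I$ and \eqref{eq:tuning}, this gives
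\begin{equation}
\label{eq:small}
q_t\le\|u_t\|^2/\lambda\le1
\qquad\text{and}\qquad
\Delta_t(f_t)\le3d\alpha/\sqrt\lambda\le c/4.
\end{equation}

\begin{lemma}[Ridge regression]
\label{lem:ridge}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\sum_{t=1}^Tq_t\le2d^2\log T$.
\item $\E\sum_{t=1}^Te_t^2\le2\lambda M^2$, and $\E\|w_t\|\le2M$ for $0\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\det\Sigma_t=(1+q_t)\det\Sigma_{t-1}$, and $q\le2\log(1+q)$ for $q\in[0,1]$. By \eqref{eq:small}, the trace of $\Sigma_T/\lambda$ is at most $d^2+T$. The AM--GM inequality for its $d^2$ eigenvalues gives
\[
\sum_{t=1}^Tq_t\le2\log\det(\Sigma_T/\lambda)\le2d^2\log(1+T/d^2)\le2d^2\log T.
\]

(b) Let $g_t:=b_t-\Sigma_tw=\Sigma_t(w_t-w)$ and $V_t:=g_t^\top\Sigma_t^{-1}g_t$. Then
\[
g_t=g_{t-1}+N_tu_t,\qquad V_0=\lambda\|w\|^2,\qquad V_t\ge\lambda\|w_t-w\|^2.
\]
Given $(\mathcal F_t,Z_t)$, the quantities $g_{t-1}$, $u_t$ and $\Sigma_t$ are fixed, so the term of $V_t$ linear in $N_t$ has mean zero. Hence
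\[
\E V_t\le\E\bigl[g_{t-1}^\top\Sigma_t^{-1}g_{t-1}+\sigma^2u_t^\top\Sigma_t^{-1}u_t\bigr]
\le\E\Bigl[V_{t-1}-\frac{e_t^2}{1+q_t}+\sigma^2q_t\Bigr].
\]
The second step uses the Sherman--Morrison formula $\Sigma_t^{-1}=\Sigma_{t-1}^{-1}-\Sigma_{t-1}^{-1}u_tu_t^\top\Sigma_{t-1}^{-1}/(1+q_t)$ and the identity $u_t^\top\Sigma_{t-1}^{-1}g_{t-1}=-e_t$. Sum over the first $t$ rounds, using $q_s\le1$, part (a) and \eqref{eq:tuning}:
\[
\lambda\,\E\|w_t-w\|^2+\tfrac12\,\E\sum_{s\le t}e_s^2
\le\lambda\|w\|^2+2\sigma^2d^2\log T\le\lambda M^2.
\]
Both claims follow, since $\|w\|\le M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\varepsilon:=4T^{-1/(d+2)}$. Call round $t$ \emph{near} if some key of $S_t$ is within Euclidean distance $\varepsilon$ of $x_t$, and \emph{far} otherwise. Let $K_{\rm near}$ and $K_{\rm far}$ count the creations in rounds of each kind.

\medskip\noindent
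\textbf{Step 1: From loss to creations.} If $Z_t=0$, then $p_t<1$, and so $\bar d_t(f_t)\le\hat d_t(f_t)\le cp_t$. Thus in every round
\[
(1-Z_t)\,d(x_t,f_t)=(1-Z_t)\,\bar d_t(f_t)+e_t\le cp_t+e_t.
\]
Since $\E p_t=\E Z_t$, Cauchy--Schwarz and Lemma~\ref{lem:ridge}(b) give
\begin{equation}
\label{eq:loss}
\E[\LOSS]\le2c\,\E[K_{\rm far}+K_{\rm near}]+M\sqrt{2\lambda T}.
\end{equation}

\medskip\noindent
\textbf{Step 2: Far creations.} The keys created in far rounds lie in the unit ball and are pairwise more than $\varepsilon$ apart. If there are at least two, then $\varepsilon<2$, and the balls of radius $\varepsilon/2$ around them are disjoint subsets of the ball of radius $2$. Comparing volumes gives
\begin{equation}
\label{eq:far}
K_{\rm far}\le(4/\varepsilon)^d=T^{\frac d{d+2}},
\end{equation}
which also holds if $K_{\rm far}\le1$.

\medskip\noindent
\textbf{Step 3: Near creations.} In a near round, take $f\in S_t$ with $\|\phi(x_t,f)\|=\|x_t-f\|^2\le\varepsilon^2$. By the choice of $f_t$,
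\[
\check d_t(f_t)\le\check d_t(f)\le\phi(x_t,f)^\top w_{t-1}\le\varepsilon^2\|w_{t-1}\|.
\]
The width $\Delta_t(f_t)$ equals $\alpha\sqrt{q_t}$ if $Z_t=0$, and by \eqref{eq:small} it is at most $c/4$ if $Z_t=1$. As $cp_t\le\max\{0,\check d_t(f_t)+2\Delta_t(f_t)\}$, we obtain
\[
cp_t\le\varepsilon^2\|w_{t-1}\|+2\alpha\sqrt{q_t}+\tfrac c2Z_t.
\]
Sum this over the near rounds and take expectations. Nearness is determined before $Z_t$ is drawn, so the left side becomes $c\,\E K_{\rm near}$. By Lemma~\ref{lem:ridge} and Cauchy--Schwarz,
\[
c\,\E K_{\rm near}\le2M\varepsilon^2T+2\alpha d\sqrt{2T\log T}+\tfrac c2\,\E K_{\rm near}.
\]
Since $\varepsilon^2T=16T^{\frac d{d+2}}$ and $8\sqrt2<12$, rearranging gives
\begin{equation}
\label{eq:near}
2c\,\E K_{\rm near}\le128M\,T^{\frac d{d+2}}+12\alpha d\sqrt{T\log T}.
\end{equation}
Substituting \eqref{eq:far} and \eqref{eq:near} into \eqref{eq:loss} proves \eqref{eq:main}.
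\end{proof}

\subsection{Proof of Proposition~\ref{prop:stall}}
\label{app:stall}

\begin{proof}
Suppose that every round before $t$ was a creation. Then $\Sigma_{t-1}=\lambda I$ and $b_{t-1}=0$, so
\[
\hat d_t(f)=-\check d_t(f)=\alpha\|x_t-f\|^2/\sqrt\lambda.
\]
Hence $f_t$ is a key farthest from $x_t$, and
\[
\|x_t-f_t\|^2\ge\|x_t-\one\|^2\ge(\sqrt d-1)^2\ge d/12.
\]
It follows that $\hat d_t(f_t)\ge c$ and $p_t=1$. By induction, every round is a creation.

If the contexts are i.i.d.\ without atoms, they are almost surely distinct, so $\ALG=c(T+1)$. On the other hand, $\OPT_h$ is at most the value of a run on the same contexts with $\alpha=0$ and $\lambda=9d^2\log T$. Theorem~\ref{thm:upper} therefore gives $\E[\OPT_h]=o(T)$.
\end{proof}

\subsection{Proof of Lower Bound (Theorem~\ref{thm:lower})}
\label{app:lower}

\begin{proof}
Let $n:=\lceil T^{2/(d+2)}\rceil$ and $r:=\sqrt{c/(2n)}$. For large $T$ we have $r\le\sqrt d-1$, and the unit ball contains $\Omega(r^{-d})$ disjoint pairs of adjacent points of the lattice $r\mathbb Z^d$. Choose $m=\Theta(T^{\frac d{d+2}})$ such pairs $(y_i,z_i)$ with $5nm\le T$.

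For $i=1,\dots,m$ in turn, present $y_i$ for $2n$ rounds and then $z_i$ for $n$ rounds. Then toss a fair coin, and on heads present $z_i$ for $2n$ more rounds. Fill any rounds left at the end with $y_1$.

In hindsight, create each $y_i$ on its first arrival. On heads, do the same for $z_i$. On tails, serve $z_i$ from $y_i$ at total cost $nr^2=c/2$. Counting the initial key, $\E[\OPT_h]\le c+\frac74cm$.

For an online algorithm, each round with $x_t\notin S_{t+1}$ contributes at least $r^2=c/(2n)$ to $\ALG$. So the $2n$ rounds of $y_i$ cost at least $c$, whether or not $y_i$ is created. Now condition on the history through the first $n$ rounds of $z_i$. If $z_i$ has been created, it has cost $c$. Otherwise it has cost at least $c/2$, and with probability $1/2$ it costs at least $c$ more. Thus $\E[\ALG]\ge c+2cm$.

Averaged over the coins, the regret is at least $cm/4$. Some outcome of the coins gives the required sequence.
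\end{proof}

\end{document}
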